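# An Exact Binomial Law for Ties in the Quantile General Index of Independent Gaussian Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sei's quantile general index selects a fraction $\alpha$ of $n$ cases by a positive weighting of $d$ variables. Cases on the separating hyperplane must be decided by lottery. We determine how many such cases there are. Let $K+1$ be their number, with $K=0$ if there are none. For a Gaussian sample with independent variables, we prove that $P(K=j)=2^{1-d}\binom{d-1}{j}$ for $0\le j\le n-2$; with the remaining probability the index does not exist. If $n\alpha$ is an integer, the index therefore separates the data with probability exactly $2^{1-d}$, whatever the sample size. Given $K=j$, the centered index is distributed as the normalized residuals of a Gaussian quantile regression with $j$ regressors. The same results hold for every nonsingular covariance matrix if the signs of the variables are randomized. For correlated Gaussian variables without randomization, we obtain the limit law of $K$ for fixed $d$ and $\alpha$.

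**Keywords:** Euler–Jacobi formula; general index; Nash product; quantile regression; Wendel's theorem

## 1. Introduction

Suppose that $n$ cases are scored on $d$ variables and that a fraction $\alpha$ of them is to be selected. A group selected by the sum of the scores may have a lower average than the other cases in some variable. Sei [1] removed this reversal by the quantile general index, a weighted sum whose weights solve a convex problem.

However, the index does not always separate the data. Some cases may lie exactly on the separating hyperplane, and the absence of reversal is then guaranteed only on average over a lottery. In the application to the Sustainable Development Goals (SDGs) in [1], for example, Vietnam and Hungary are selected with probabilities 0.68 and 0.64. Ties are handled there by smoothing, and their frequency is not studied. One might guess that they are negligible for continuous data. One might also guess that there are always $d$ of them, since a quantile regression with $d$ coefficients interpolates $d$ observations [2].

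In this paper, we show that both guesses are wrong. For independent Gaussian variables, the number of ties is governed exactly by $d-1$ tosses of a fair coin. Moreover, the whole index behaves like a quantile regression of one variable on the others, each regressor being included according to one of the tosses. The formal similarity to quantile regression noted in Remark 1 of [1] thus becomes an identity in distribution.

Two known results are closest to ours. Wendel's theorem [3] gives the probability that symmetric random points lie in a half space as a sum of binomial terms. In our setting this is the probability that the index exists, and we identify each term of the sum. Pillai and Meng [4], proving a conjecture of Drton and Xiao [5], showed that a certain quadratic form in the reciprocals of Gaussian variables has a law that does not depend on their covariance. Their theorem yields the case $K=0$; see Remark 1. The other cases require an extension of it to principal minors.

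We derive this extension from the Euler–Jacobi formula. Martínez and Ortega-Moreno [6] recently applied that formula to essentially the same quadratic system to solve the polarization problem, and the use of it here follows their idea. The lowest-order case of our algebraic identity is due to Aomoto and Forrester [7]. The counting over sign changes at the end of the proof is familiar from random linear programming [8].

In Section 2, we define the number of ties. Its exact distribution is stated in Section 3 and is deduced in Section 4 from a theorem on general polytopes. Section 5 treats correlated variables in large samples, and Section 6 lists open problems.

## 2. Ties of the Quantile General Index

Let $n\ge2$ and $0<\alpha<1$, and denote the $i$-th variable of the $t$-th case by $x_{ti}$. The check loss is
$$\ell_\alpha(u)=\frac{u^+}{\alpha}+\frac{u^-}{1-\alpha}=\max_{0\le J\le1}\frac{(J-\alpha)u}{\alpha(1-\alpha)}.$$
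The quantile general index is $g_t=\sum_iw_ix_{ti}-c$, where $w_i>0$ and $c\in\mathbb R$ minimize
$$F(w,c)=-\sum_{i=1}^d\log w_i+\frac1n\sum_{t=1}^n\ell_\alpha(g_t).$$
By the subgradient condition, $(w,c)$ is a minimizer if and only if some $J\in[0,1]^n$ satisfies
$$J_t=1\ \text{ if } g_t>0,\qquad J_t=0\ \text{ if } g_t<0,\qquad \sum_tJ_t=n\alpha, \tag{1}$$
$$w_i\sum_t\frac{J_t-\alpha}{n\alpha(1-\alpha)}\,x_{ti}=1,\qquad i=1,\dots,d. \tag{2}$$
We call $J$ the *optimal random decision*. These are the conditions of Theorem 4 in [1] at zero tolerance.

**Definition 1.** *If the index exists, put $K=\max(\#\{t:0<J_t<1\}-1,\,0)$. Otherwise, put $K=\infty$. The index is said to separate the data if some minimizer has $g_t\ne0$ for all $t$.*

Unless otherwise stated, the cases are independent with distribution $N(\mu,\Sigma)$, where $\Sigma$ is positive definite. The following proposition shows that $K$ is well defined and counts the ties. See Appendix A for the proof.

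**Proposition 1.** *Almost surely, if the index exists, then $J$ is unique. If $1\le K<\infty$, exactly $K+1$ cases have $g_t=0$. If $n\alpha$ is an integer, the index separates the data if and only if $K=0$.*

## 3. Exact Distribution for Finite Samples

We first describe the reference distribution. For $0\le j\le n-2$, take $n$ observations of $j+1$ independent standard Gaussian variables. Regress the first variable on the other $j$ and an intercept by minimizing the average check loss. Let $r$ be the residual vector and $\Delta$ the minimum value. Let $J^{(j)}$ be the vector of regression rank scores [9], that is, the vector in $[0,1]^n$ that satisfies (1) with $r$ in place of $g$ and for which $(J^{(j)}_t-\alpha)_t$ is orthogonal to the regressors. Bars denote averages over the cases.

**Theorem 1.** *Suppose that $\Sigma$ is diagonal. Then*
$$P(K=j)=2^{1-d}\binom{d-1}{j},\qquad j=0,\dots,n-2. \tag{3}$$
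*For $j\le\min(d-1,n-2)$, the conditional distribution of $\big((g_t-\bar g)_t,\,J\big)$ given $K=j$ is that of*
$$\big((d\,(r_t-\bar r)/\Delta)_t,\ J^{(j)}\big).$$
*For every positive definite $\Sigma$, the same statements hold for the index of the data $(s_ix_{ti})$, where $s$ is uniform on $\{-1,1\}^d$ and independent of the sample.*

The proof is given in Section 4. Summing (3) over $j$ gives Wendel's formula as the probability that the index exists.

**Corollary 1.** *Let $n\alpha$ be an integer. If $\Sigma$ is diagonal, the index separates the data with probability $2^{1-d}$. For every positive definite $\Sigma$, the expected number of sign vectors $s$ for which the index separates $(s_ix_{ti})$ is exactly 2.*

With random signs, normality can be weakened to rotational invariance.

**Corollary 2.** *The statements of Theorem 1 for random signs hold whenever the centered data matrix has a density, on the space of centered matrices, that is a function of the sample covariance matrix.*

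**Proof.** For centered Gaussian data, the sample covariance matrix is complete and sufficient for $\Sigma$. By Theorem 1 and Basu's theorem, it is independent of $K$, the centered index and $J$. Reweighting by a function of this matrix does not change their joint law. $\square$

**Example 1.** The SDG data have $n=163$, $d=17$ and $\alpha=10/163$. For independent Gaussian variables with these dimensions, the probability of separation is $2^{-16}$, and about nine cases enter the lottery on average. If $n\to\infty$ and $d/n\to\delta<2$, then $K/n\to\delta/2$ in probability, regardless of $\alpha$.

## 4. Extension to General Polytopes

Let $V$ be a Euclidean space of dimension $N\ge1$, and let $C\subset V$ be a polytope with the origin in its interior. Its polar is $C^\circ=\{y:\langle y,z\rangle\le1\text{ for all }z\in C\}$. Let $\xi_1,\dots,\xi_d\in V$ be random vectors whose $N\times d$ coordinate matrix, in an orthonormal basis, has independent $N(0,\Sigma)$ rows. Fix $\beta_i>0$ with $\sum_i\beta_i=1$, and define
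$$Y(z)=\sum_{i=1}^d\frac{\beta_i\,\xi_i}{\langle\xi_i,z\rangle}.$$
Note that $\langle Y(z),z\rangle=1$.

**Definition 2.** *A pair $(z,y)\in C\times C^\circ$ is optimal if all $\langle\xi_i,z\rangle$ are nonzero and $y=Y(z)$. Its sign is the vector of signs of $\langle\xi_i,z\rangle$. Its dimension is that of the face of $C$ containing $z$ in its relative interior.*

By the first-order condition, the optimal pairs of sign $s$ correspond to the maximizers over $C$ of the concave function $\sum_i\beta_i\log(s_i\langle\xi_i,z\rangle)$. This is the logarithm of a weighted Nash product.

**Definition 3.** *For $\zeta_0,\dots,\zeta_j\in V$, a regression pair is a pair $(z,y)\in C\times C^\circ$ such that*
$$y\in\operatorname{span}(\zeta_0,\dots,\zeta_j),\quad\langle y,z\rangle=1,\quad\langle\zeta_0,z\rangle>0,\quad\langle\zeta_i,z\rangle=0\ \ (i\ge1).$$

For independent standard Gaussian $\zeta_i$ and $j\le N-1$, the regression pair exists and is unique almost surely (Lemma A2). We denote it by $(z_j,y_j)$.

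**Theorem 2.** *For $0\le j\le N-1$ and every measurable $\varphi\ge0$,*
$$E\Big[\sum_{\substack{(z,y)\ \mathrm{optimal}\\ \text{of dimension } j}}\varphi(z,y)\Big]=2\binom{d-1}{j}E[\varphi(z_j,y_j)].$$
*In particular, the expected number of optimal pairs of dimension $j$ does not depend on $C$, $\beta$ or $\Sigma$.*

See Appendix A for the proof.

**Proof of Theorem 1.** Take $V=\{y\in\mathbb R^n:\sum_ty_t=0\}$ and $\beta_i=1/d$, and let $\xi_i$ be the centered $i$-th column of the data. Put
$$C=\Big\{z:\ z_t=\frac{J_t-\alpha}{n\alpha(1-\alpha)},\ J\in[0,1]^n,\ \sum_tJ_t=n\alpha\Big\},\qquad y_t=\frac{g_t-\bar g}{d}. \tag{4}$$
Condition (1) holds for some threshold if and only if $z$ maximizes $\langle y,\cdot\rangle$ on $C$. Condition (2) says that $w_i=1/\langle\xi_i,z\rangle$. Hence the index of $(s_ix_{ti})$ corresponds to the optimal pair of sign $s$, and $K$ is its dimension.

By the minimax theorem,
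$$\max_{z\in C}\langle y,z\rangle=\min_c\frac1n\sum_t\ell_\alpha(y_t-c). \tag{5}$$
The optimality conditions of quantile regression therefore say that $J^{(j)}$ and $(r_t-\bar r)_t/\Delta$ form the regression pair. Dividing the identity of Theorem 2 by $2^d$ proves the result for random signs. If $\Sigma$ is diagonal, sign changes preserve the law of the centered data. $\square$

The reason that $\Sigma$ disappears is the following identity. For $m\in\mathbb R^d$ with nonzero entries, put
$$v_i=\frac{\beta_i}{m_i},\qquad D=\operatorname{diag}\Big(\frac{\beta_i}{m_i^2}\Big),\qquad q=v^\top\Sigma v,\qquad a_k=e_k\big((D-vv^\top)\Sigma\big), \tag{6}$$
where $e_k$ is the sum of the principal minors of order $k$, and $e_0=1$.

**Lemma 1.** *If $m\sim N(0,\Sigma)$, then for $\kappa>0$ and $0\le k\le d$,*
$$E\big[e_k(D\Sigma)\,e^{-\kappa^2q/2}\big]=\binom dk\frac{e^{-\kappa}}{\kappa^k},\qquad E\big[a_k\,e^{-\kappa^2q/2}\big]=\binom{d-1}k\frac{e^{-\kappa}}{\kappa^k}.$$

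**Remark 1.** For $k=0$, the lemma says that $1/q\sim\chi_1^2$, which is Theorem 2.2 of [4]. This suffices for $j=0$ in Theorem 2. Indeed, the law of $Y(z)$ at a fixed vertex $z$ is determined by that of $q$, so it is the same as for $d=1$. For $d=1$ there are two optimal pairs, both at vertices.

## 5. Correlated Variables in Large Samples

When the signs are not randomized, the correlations matter. Let $\omega$ be the weight of the objective general index [10], that is, the positive solution of $\omega_i(\Sigma\omega)_i=1$ for all $i$. The matrix $(\omega_i\Sigma_{ik}\omega_k)_{i,k}$ has unit row sums. Denote its eigenvalues by $1,\lambda_1,\dots,\lambda_{d-1}$.

**Theorem 3.** *Fix $d$, $\alpha$ and a positive definite $\Sigma$. As $n\to\infty$, $K$ converges in distribution to a sum of $d-1$ independent Bernoulli variables with means $\lambda_i/(1+\lambda_i)$.*

See Appendix A for the proof.

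**Example 2.** If all correlations equal $\rho$, then $\lambda_i=(1-\rho)/(1+(d-1)\rho)$. The limit law is binomial with $d-1$ trials and success probability $(1-\rho)/(2+(d-2)\rho)$. Table 1 shows that positive correlation makes separation much more likely.

**Table 1.** The limit of $P(K=0)$ for equicorrelated Gaussian variables. The first row is exact for every $n\ge2$.

| $\rho$ | $d=2$ | $d=5$ | $d=17$ |
|---|---|---|---|
| 0 | $1/2$ | $1/16$ | $2^{-16}$ |
| 0.5 | 0.750 | 0.540 | 0.421 |
| 0.8 | 0.900 | 0.830 | 0.794 |

## 6. Discussion

We found the exact distribution of the quantile general index and its ties for independent Gaussian variables. In that setting, the lottery is a typical part of the method, and a larger sample does not make separation more likely.

Several problems remain. For correlated variables with given signs, we have only the limit law of $K$. We have not treated distributions beyond Corollary 2. Finally, the event $K\ge1$ does not exclude a deterministic selection without reversal, as Example 2 of [1] shows. It would be useful to know how often some outcome of the lottery has this property.

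## Appendix A. Proofs

For a proper face $G$ of $C$, we write $L$ for its linear span and $P_L$ for the orthogonal projection onto $L$. Then $\dim L=\dim G+1$, and a unique $\gamma_G\in L$ satisfies $\langle\gamma_G,\cdot\rangle=1$ on $G$. If $z$ is in the relative interior of $G$, $y\in C^\circ$ and $\langle y,z\rangle=1$, then $y$ equals 1 on $G$, so
$$P_Ly=\gamma_G. \tag{A1}$$

### A.1. General Position

**Lemma A1.** *Almost surely, each sign has at most one optimal pair, and exactly one if $d\le N$. Every optimal pair has dimension at most $d-1$, and the face on which $\langle y,\cdot\rangle$ is maximal contains $z$ in its relative interior.*

**Proof.** A maximizer of sign $s$ exists whenever the cone $\{z:s_i\langle\xi_i,z\rangle>0\text{ for all }i\}$ is nonempty. This holds almost surely if $d\le N$.

If $\dim L>d$, then almost surely $\gamma_G$ is outside the span of the $P_L\xi_i$. By (A1), no optimal pair lies in the relative interior of such a face. If $\dim L\le d$, the $P_L\xi_i$ almost surely span $L$. Two maximizers of the same sign have the same values $\langle\xi_i,z\rangle$, by strict concavity of the logarithm. Both lie in the smallest face containing their midpoint, which is also a maximizer. They therefore coincide.

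For $\dim L\le d$, the equation $P_LY(z)=\gamma_G$ has at most one solution $z\in L$ of each sign, again by strict concavity. These solutions are determined by the $P_L\xi_i$. Given the latter, the component of $Y(z)$ in $L^\perp$ is a nondegenerate Gaussian vector. Hence, almost surely, $\langle Y(z),p\rangle\ne1$ for every vertex $p\notin L$. A vertex $p\in L$ with $\langle\gamma_G,p\rangle=1$ belongs to $G$. This proves the last assertion. $\square$

**Proof of Proposition 1.** We use the correspondence (4). Uniqueness follows from Lemma A1. The face on which $\langle y,\cdot\rangle$ is maximal consists of all decisions satisfying (1), and $J$ is in its relative interior.

Let $K\ge1$. The fractional cases have $g_t=0$. If another case had $g_t=0$, we could move probability between it and a fractional case, so $J$ would not be in the relative interior.

Let $n\alpha$ be an integer and $K=0$. The face is then a vertex, so the $n\alpha$-th and $(n\alpha+1)$-th largest weighted sums differ. Any threshold between them separates the data. Conversely, separation implies $K=0$ by (1). $\square$

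**Lemma A2.** *Let $\zeta_0,\dots,\zeta_j$ be independent standard Gaussian vectors, where $j\le N-1$. Almost surely, the regression pair exists and is unique, and every coefficient of $y$ in terms of the $\zeta_i$ is nonzero.*

**Proof.** Put $W=\{\zeta_1,\dots,\zeta_j\}^\perp$. By linear programming duality, $z$ belongs to a regression pair if and only if it maximizes $\langle\zeta_0,\cdot\rangle$ on $C\cap W$. Since $\zeta_0$ is independent of $W$, the maximizer is almost surely a unique vertex of $C\cap W$.

Almost surely, $W$ misses the affine hull of each face $G$ with $\dim G<j$, and it meets the affine hull of every other proper face in dimension $\dim G-j$. Thus $z$ lies in the relative interior of a $j$-dimensional face. For every such face, the $P_L\zeta_i$ almost surely form a basis of $L$ in which $\gamma_G$ has no zero coordinate. Now (A1) determines $y$ and proves the claim. $\square$

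### A.2. Proof of Lemma 1

We use the following case of the Euler–Jacobi formula ([11], p. 671). Suppose that $d$ quadratic polynomials in $d$ complex variables have exactly $2^d$ common zeros, at each of which their Jacobian determinant $\mathcal J$ is nonzero. Then
$$\operatorname{Res}(p):=\sum_{\text{zeros}}\frac p{\mathcal J}=0\qquad\text{for every polynomial $p$ of degree at most }d-1. \tag{A2}$$

Put $S=\kappa\Sigma$ and fix $\eta\in\mathbb R^d$. The equation
$$m-Sv=\eta \tag{A3}$$
is the stationary condition of $\frac12(m-\eta)^\top S^{-1}(m-\eta)-\sum_i\beta_i\log|m_i|$. On each open orthant, this function is strictly convex and has compact sublevel sets. Hence (A3) has exactly one solution in each orthant. We prove that
$$\sum_{\text{solutions}}\frac{e_k(DS)}{\det(I+DS)}=\binom dk,\qquad\sum_{\text{solutions}}\frac{e_k((D-vv^\top)S)}{\det(I+DS)}=\binom{d-1}k. \tag{A4}$$

Regard $m=\eta+Sv$ as an affine function of $v$, and consider the quadratic equations $v_im_i=\beta_i$. Their leading forms $v_i(Sv)_i$ have no common zero other than $0$, because the principal submatrices of $S$ are nonsingular. By Bézout's theorem, the $2^d$ real solutions are all the complex solutions. At each of them,
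$$\mathcal J=\Big(\prod_im_i\Big)\det(I+DS)\ne0.$$
Thus (A2) applies.

For $U\subset\{1,\dots,d\}$, let $S_U$ be the principal submatrix, and put $p_U=\prod_{i\in U}v_i\prod_{i\notin U}m_i$. Then
$$\operatorname{Res}(p_U)=\sum_{\text{solutions}}\frac{\prod_{i\in U}D_{ii}}{\det(I+DS)}.$$
We claim that
$$\det(S_U)\operatorname{Res}(p_U)=1\quad\text{for every }U. \tag{A5}$$

Let $l\notin U$ and $U'=U\cup\{l\}$. Put $p=\prod_{i\in U}v_i\prod_{i\notin U'}m_i$ and $\psi_i=\operatorname{Res}(pv_i)$. For $i\notin U'$, the polynomial $pv_i$ contains the factor $v_im_i$, which can be replaced by $\beta_i$. Hence $\psi_i=0$ by (A2). Similarly, $\operatorname{Res}(pm_i)=0$ for $i\in U$.

Since $\operatorname{Res}(p)=0$, we have $\operatorname{Res}(pm_i)=(S\psi)_i$ for all $i$. Therefore, $S_{U'}\psi_{U'}$ vanishes except in coordinate $l$, where it equals $\operatorname{Res}(p_U)$. As $\psi_l=\operatorname{Res}(p_{U'})$, Cramer's rule gives
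$$\det(S_{U'})\operatorname{Res}(p_{U'})=\det(S_U)\operatorname{Res}(p_U).$$
So the left side of (A5) does not depend on $U$. Its sum over $U$ is $2^d$, because $\det(I+DS)=\sum_U\det(S_U)\prod_{i\in U}D_{ii}$. This proves (A5) and the first identity of (A4).

For the second identity, the Cauchy–Binet formula gives
$$e_k((D-vv^\top)S)=\sum_{|U|=|U'|=k}\det(D-vv^\top)_{U,U'}\,\det S_{U',U}.$$
There are three kinds of minors of $D-vv^\top$.

- If $|U\setminus U'|\ge2$, the minor has two proportional rows and vanishes.
- If $U\setminus U'=\{i\}$ and $U'\setminus U=\{l\}$, the minor is $\pm v_iv_l\prod_{h\in U\cap U'}D_{hh}$. After multiplication by $\prod_hm_h$, it agrees on the solutions with a polynomial of degree $d-2$. Its contribution is zero by (A2).
- If $U=U'$, the minor is $(1-\sum_{i\in U}\beta_i)\prod_{i\in U}D_{ii}$. Its contribution is $1-\sum_{i\in U}\beta_i$ by (A5).

The total is $\binom dk-\binom{d-1}{k-1}=\binom{d-1}k$, which proves (A4).

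Finally, $m^\top v=1$ and (A3) imply
$$m^\top\Sigma^{-1}m+\kappa^2q=\eta^\top\Sigma^{-1}\eta+2\kappa.$$
The map $m\mapsto\eta$ has Jacobian determinant $\det(I+DS)$. Changing variables on each orthant and using (A4) proves the lemma. $\square$

### A.3. Proof of Theorem 2

By Lemma A1, we may assume that $j\le d-1$. Fix a subspace $L$ of dimension $j+1$. The derivative of $z\mapsto P_LY(z)$ on $L$ is $-H(z)$, where
$$H(z)=\sum_i\frac{\beta_i\,(P_L\xi_i)(P_L\xi_i)^\top}{\langle\xi_i,z\rangle^2}.$$
We write $m(z)=(\langle\xi_i,z\rangle/|z|)_i$ and evaluate the quantities (6) at $m(z)$. We also put
$$b_j=\frac{e_{j+1}(D\Sigma)-a_{j+1}}q.$$

**Lemma A3.** *Let $z\in L$ be a unit vector, and write $Y(z)=z+y'+y''$ with $y'\in L\cap z^\perp$ and $y''\in L^\perp$. Given $m=m(z)$, the vector $(y',y'')$ has distribution $N(0,qI)$. Moreover, $0\le b_j\le a_j$ and*
$$E[\det H(z)\mid m,y',y'']=j!\,\{b_j+(a_j-b_j)\tau\}, \tag{A6}$$
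*where $\tau=|y'|^2/(jq)$, and $\tau=0$ if $j=0$. Consequently, the measure*
$$\binom{d-1}j^{-1}E[\det H(z);\,Y(z)\in\cdot\,]$$
*does not depend on $d$, $\beta$ or $\Sigma$.*

**Proof.** The first assertion follows from the independence of the rows of the coordinate matrix. Choose an orthonormal basis of $L$ starting with $z$. The coordinates of the $P_L\xi_i$ form the matrix $(m,\Sigma^{1/2}Z)$, where $Z$ is a standard Gaussian $d\times j$ matrix independent of $m$ and $y''$. Since $Dm=v$ and $m^\top Dm=1$, the Schur complement formula gives
$$\det H(z)=\det(Z^\top AZ),\qquad A=\Sigma^{1/2}(D-vv^\top)\Sigma^{1/2}.$$
The matrix $A$ is positive semidefinite by the Cauchy–Schwarz inequality.

Put $u=\Sigma^{1/2}v$, so that $y'=Z^\top u$. Rotate $\mathbb R^d$ so that $u$ is $\sqrt q$ times the first basis vector. Then $y'/\sqrt q$ is the first row of $Z$. Furthermore,
$$b_j=\{e_{j+1}(A+uu^\top)-e_{j+1}(A)\}/q$$
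is the sum of the principal $j$-minors of $A$ that avoid the first index. In particular, $0\le b_j\le a_j$.

Let $Z_U$ consist of the rows of $Z$ in a set $U$ of size $j$, and condition on the first row. For $U\ne U'$, the product $\det Z_U\det Z_{U'}$ has mean zero, because it is odd in some other row. The mean of $(\det Z_U)^2$ is $j!$ if $1\notin U$ and $(j-1)!\,|y'|^2/q$ otherwise. The Cauchy–Binet formula now gives (A6).

By Lemma 1,
$$E[a_je^{-\kappa^2q/2}]=\binom{d-1}j\frac{e^{-\kappa}}{\kappa^j},\qquad E[qb_je^{-\kappa^2q/2}]=\binom{d-1}j\frac{e^{-\kappa}}{\kappa^{j+1}}.$$
By uniqueness of Laplace transforms, $E[a_j;q\in\cdot\,]$ and $E[b_j;q\in\cdot\,]$ are $\binom{d-1}j$ times measures that depend only on $j$. The last assertion follows from (A6) and the conditional law of $(y',y'')$. $\square$

Next, fix a nonzero $\gamma\in L$ and a probability density $\pi$ on $L$. For each nonzero $\gamma'\in L$, choose measurably a number $\delta>0$ and an orthogonal map $O$ of $V$, equal to the identity on $L^\perp$, with $O\gamma'=\delta\gamma$. Define $T(z,y)=(\delta Oz,Oy/\delta)$, using the choice for $\gamma'=P_Ly$.

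**Lemma A4.** *For every measurable $\varphi\ge0$,*
$$E\sum_{z\in L:\,P_LY(z)=\gamma}\varphi\big(z,Y(z),m(z)\big)=\int_LE\Big[\pi(P_LY(z))\,\varphi\big(T(z,Y(z)),m(z)\big)\det H(z)\Big]dz.$$

**Proof.** Fix $\gamma'$. The map $T$ sends the pairs $(z,Y(z))$ with $P_LY(z)=\gamma'$ for the vectors $\xi_i$ onto those with $P_LY(z)=\gamma$ for the vectors $O\xi_i$. It preserves $m(z)$, and the two families of vectors have the same law. Hence the left side equals
$$E\sum_{z\in L:\,P_LY(z)=\gamma'}\varphi\big(T(z,Y(z)),m(z)\big)$$
for every $\gamma'\neq0$. Integrate against $\pi(\gamma')\,d\gamma'$ and apply the area formula to $z\mapsto P_LY(z)$. $\square$

By (A1), the optimal pairs in the relative interior of a $j$-dimensional face $G$ are the solutions of $P_LY(z)=\gamma_G$ for which $z$ is in that relative interior and $Y(z)\in C^\circ$. The functions $Y$ and $H$ are homogeneous in $z$. Applying Lemmas A3 and A4 and summing over the faces, we obtain
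$$E\sum_{\text{dimension }j}\varphi(z,y)=2\binom{d-1}j\int\varphi\,d\nu_j, \tag{A7}$$
where $\nu_j$ is a finite measure on $C\times C^\circ$ that does not depend on $d$, $\beta$ or $\Sigma$.

It remains to identify $\nu_j$. Take $\Sigma=I$ and $d\le N$, and let $\beta\to(1,0,\dots,0)$ along a sequence. For $\sigma=\pm1$ and $U\subset\{2,\dots,d\}$, let $(z,y)$ be the regression pair of $\sigma\xi_1$ on $(\xi_i)_{i\in U}$. In the rest of this proof, write $y=\sum_iv_i\xi_i$ and $m_i=\langle\xi_i,z\rangle$. Then $v_1m_1=1$. By Lemma A2 and independence, almost surely $m_i=0\ne v_i$ for $i\in U$, and $v_i=0\ne m_i$ for the other $i\ge2$. Let $s_i$ be the sign of $v_i+m_i$.

We show that the optimal pair of sign $s$ converges to $(z,y)$. Let $(z',y')\in C\times C^\circ$ be a limit point, with corresponding $v'$ and $m'$. Since the $\xi_i$ are linearly independent, the coefficients also converge along the subsequence. Thus $s_iv_i'\ge0$, $s_im_i'\ge0$ and $v_1'm_1'=1$. We obtain
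$$2\ge\langle y,z'\rangle+\langle y',z\rangle=\frac{m_1'}{m_1}+\frac{m_1}{m_1'}+\sum_{i\ge2}(v_im_i'+v_i'm_i).$$
The first two terms add up to at least 2, and the others are nonnegative. Hence $m_i'=0$ for $i\in U$, and $v_i'=0$ for the other $i\ge2$. So $(z',y')$ is a regression pair for $(\sigma,U)$, and it equals $(z,y)$ by uniqueness.

The $2^d$ choices of $(\sigma,U)$ give distinct regression pairs. They therefore give distinct signs, and so they exhaust all signs. For continuous $\varphi$, bounded convergence and (A7) yield
$$\sum_{j=0}^{d-1}\binom{d-1}j\int\varphi\,d\nu_j=\sum_{j=0}^{d-1}\binom{d-1}jE[\varphi(z_j,y_j)].$$
Taking $d=1,\dots,N$ in turn shows that $\nu_j$ is the law of $(z_j,y_j)$. $\square$

### A.4. Proof of Theorem 3

We use the setting (4). The case $d=1$ is trivial, so let $d\ge2$, and fix $j\le d-1$. Put $B=b_j+(a_j-b_j)\tau$ and
$$p(q,\tau)=\frac{E[B\,\mathbb I_{\{m>0\}}\mid q]}{E[B\mid q]},$$
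where $m\sim N(0,\Sigma)$ and $\tau$ is treated as a constant. The quantities $q$ and $\tau$ of Lemma A3, computed at $z/|z|$, are invariant under $T$. Lemma A4 and (A6) therefore give
$$P(K=j)=E\sum_{\text{dimension }j}p(q,\tau), \tag{A8}$$
where the sum is over the optimal pairs of all signs.

We first find the limit of $p$ as $q\to0$. Write $m=\rho\Sigma^{1/2}\theta$ with $\rho>0$ and $|\theta|=1$. Let $u(\theta)$, $Q(\theta)$ and $B(\theta)$ be the values of $\Sigma^{1/2}v$, $q$ and $B$ at $\rho=1$. Then $q=Q/\rho^2$ and $B=(q/Q)^jB(\theta)$. Thus $p(q,\tau)$ is the proportion of the integral
$$\int_{|\theta|=1}B(\theta)\,Q^{d/2-j}e^{-Q/(2q)}\,d\theta$$
that comes from the region $m>0$.

Since $\theta^\top u=1$, we have $Q=1+|u-\theta|^2$. The equation $u=\theta$ is (A3) with $\kappa=1$ and $\eta=0$. It has one solution for each sign, and each solution has $|\theta|=1$.

At a solution, $M=\Sigma^{1/2}D\Sigma^{1/2}$ satisfies $M\theta=\theta$, and $A=M-\theta\theta^\top$. Hence $Au=0$ and $B=b_j=a_j$. The derivative of $u-\theta$ along the sphere is the restriction of $-(I+M)$ to $\theta^\perp$, whose determinant has absolute value $\det(I+M)/2$. Moreover, $Q\to\infty$ as any $m_i\to0$, and $B(\theta)$ is at most a constant times $(1+\tau)Q^j$.

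By Laplace's method, the solutions receive limiting weights proportional to $a_j/\det(I+M)$. These quantities sum to $\binom{d-1}j$ by (A4). At the positive solution, $v=\omega/\sqrt d$ and $D=\operatorname{diag}(\omega_i^2)$, so $M$ has eigenvalues $1,\lambda_1,\dots,\lambda_{d-1}$. Writing $e_j(\lambda)$ for the elementary symmetric polynomial in the $\lambda_i$, we obtain
$$p(q,\tau)\to\frac1{2\binom{d-1}j}\cdot\frac{e_j(\lambda)}{\prod_i(1+\lambda_i)}\qquad(q\to0), \tag{A9}$$
uniformly for bounded $\tau$.

We next show that, with probability tending to one, all optimal pairs have $q$ of order $1/n$ and bounded $\tau$. At most $d$ of the $J_t$ are fractional, so $|z|^2$ is of order $1/n$. The directions of the face $G$ containing $z$ are supported on the fractional cases. The projection of $z$ onto these directions thus has norm $O(1/n)$, and the remaining component is parallel to $\gamma_G$. Since $|y'|$ is the tangent of the angle between $z$ and $\gamma_G$, we get $|y'|^2=O(1/n)$.

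Write $y=\sum_i\tilde v_i\xi_i$, so that $q=|z|^2\,\tilde v^\top\Sigma\tilde v$. The quantity (5) equals 1. As $y$ is centered, it also lies between
$$\frac1{2n}\sum_t|y_t|\qquad\text{and}\qquad\frac1{n\min(\alpha,1-\alpha)}\sum_t|y_t|.$$
By the uniform law of large numbers, the ratio of $n^{-1}\sum_t|y_t|$ to $(\tilde v^\top\Sigma\tilde v)^{1/2}$ tends to $\sqrt{2/\pi}$, uniformly in $\tilde v\ne0$. Hence $\tilde v^\top\Sigma\tilde v$ lies between two positive constants with probability tending to one. This proves the claim.

There are at most $2^d$ optimal pairs, and $0\le p\le1$. By Theorem 2, the expected number of dimension $j$ is $2\binom{d-1}j$. Equations (A8) and (A9) now give
$$P(K=j)\to\frac{e_j(\lambda)}{\prod_i(1+\lambda_i)},$$
which is the asserted distribution. $\square$
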